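# FARKAS-TYPE RESULTS FOR POLYNOMIAL CONSEQUENCES OF CONVEX SYSTEMS, WITH DEGREE BOUNDS INDEPENDENT OF THE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite or infinite system of closed convex constraints in $\mathbb R^n$ whose solution set $C$ is nonempty and compact. Let $p$ be a polynomial of degree at most $d$ with $0\le p\le 1$ on $C$, and let $0<\varepsilon\le1$. We prove that $p+\varepsilon$ is a finite combination of the affine inequalities given by the conjugates of the constraints, with sums of squares of degree $O(n\log(2n)\,d/\sqrt\varepsilon)$ as multipliers. If $p+\varepsilon$ may first be multiplied by a positive sum of squares, degree $O(nd/\sqrt\varepsilon)$ suffices. For $n,d\ge2$ the second bound has the optimal order, already among polytopes, and the first is optimal up to the factor $\log(2n)$. The constants are absolute and no constraint qualification is needed. For compact sets defined by linear, convex quadratic, SOS-convex or semidefinite constraints, this gives an effective Putinar theorem whose bound does not depend on the constraints.

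**Key words.** Farkas-type results, conjugate functions, infinitely many convex constraints, Positivstellensatz, Christoffel function

**AMS subject classifications.** 90C25, 90C34, 90C46, 90C23, 14P10

## 1. Introduction

By the Farkas lemma, an affine function that is nonnegative on a nonempty polyhedron is a nonnegative combination of the defining inequalities and the constant $1$. Jeyakumar [13] and Boţ and Wanka [6] gave versions for convex systems

$$x\in X,\qquad g_i(x)\le0\quad\forall i\in I,\tag{1.1}$$

in which the conjugates $g_i^*$ and the support function $\sigma_X$ provide the inequalities to be combined. For a nonconvex consequence $h\le f$, with $f$ and $h$ convex, Theorem 5.8 in [6] requires a separate certificate for every slope of $h$. One may ask whether a nonconvex consequence has a single finite certificate whose complexity, as in the linear case, does not depend on the system.

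We answer this for polynomial consequences of closed systems with a nonempty compact solution set $C$. The certificate is an identity

$$p(x)+\varepsilon=s_0(x)+\sum_j s_j(x)\big(g_{i_j}^*(u_j)-u_j^Tx\big)+\sum_l s_l'(x)\big(\sigma_X(y_l)-y_l^Tx\big)\tag{1.2}$$

with finitely many terms, whose multipliers are sums of squares of polynomials of degree at most $k$. For $\deg p\le d$, $0\le p\le1$ on $C$ and $0<\varepsilon\le1$ we prove the following.

- An identity (1.2) exists with $k\le128\,n\log_2(2n)\,d/\sqrt\varepsilon$.
- If the left side may be multiplied by a *denominator*, namely $1$ plus a sum of squares, then $k\le4nd/\sqrt\varepsilon$ suffices.
- For all $n,d\ge2$ and all $\varepsilon\in(0,1]$ there are a polytope and a polynomial that require $k\ge nd/(54\sqrt\varepsilon)$, even with a denominator.

The existence of (1.2) for some $k$ follows from Putinar's theorem [17] and a compactness argument. Our contribution is the bound on $k$.

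Degree bounds in Putinar's theorem have been studied extensively. The exponential bound of Nie and Schweighofer [15] was followed by polynomial bounds involving Łojasiewicz exponents and constants (cf. [1], [11]). Blomenhofer et al. [5] recently obtained the order $\log^2(1/\varepsilon)/\sqrt\varepsilon$ for a fixed Archimedean system and a fixed polynomial, and showed it to be optimal in general (see also [24]). The order $1/\sqrt\varepsilon$ was established for the sphere in [9] and for the ball in [22]. For the cube, Gribling, de Klerk and Vera [10] improved the result of [2] to an error $O(n^3d^2\log^3k/k^2)$ times a coefficient norm of $p$. These results either concern a particular set or have constants depending on the constraints. To our knowledge, no bound polynomial in $n$, $d$ and $1/\varepsilon$ was known to hold uniformly even over all polytopes.

The proof rests on an identity for the Christoffel polynomial of a convex body. It certifies, using only the supporting half-spaces, that this polynomial grows slowly with its degree. The Christoffel polynomial can therefore serve as a uniform denominator, like the powers of $\|x\|^2$ in Reznick's theorem [18]. An induction on the degree then removes the denominator. Several auxiliary devices are borrowed. Powers and Chebyshev polynomials were used by Barvinok [3] to sharpen crude norm comparisons. The distance in Section 4 is a variant of Dubiner's (cf. [8], [7]), and a reciprocal of a normalizing polynomial is also approximated in [10].

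Section 2 fixes the notation and treats affine consequences. Section 3 contains the identity and Section 4 removes the denominator. The Farkas-type results are proved in Section 5 and the lower bound in Section 6.

## 2. Notation and preliminaries

The conjugate of $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is $g^*(u)=\sup_x\{u^Tx-g(x)\}$, and $\sigma_X(u)=\sup_{x\in X}u^Tx$. We denote the closed Euclidean unit ball by $B$. A *convex body* is a compact convex set with nonempty interior.

Throughout the paper $X\subseteq\mathbb R^n$ is closed and convex, $I$ is arbitrary, the functions $g_i$ are proper, convex and lower semicontinuous, and the solution set $C$ of (1.1) is nonempty and compact. Let $\mathcal L$ consist of the constant $1$ and the affine functions

$$g_i^*(u)-u^Tx\quad(i\in I,\ u\in dom(g_i^*)),\qquad \sigma_X(u)-u^Tx\quad(u\in dom(\sigma_X)).$$

By the Fenchel–Moreau theorem, $C=\{x:\ell(x)\ge0\ \forall\ell\in\mathcal L\}$.

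For real $k\ge0$, let $P_k$ be the space of polynomials of degree at most $k$, and let $\Sigma_k$ be the cone of sums of squares of elements of $P_k$. The right sides of (1.2) form the convex cone of finite sums

$$M_k=\Big\{\sum_js_j\ell_j:\ s_j\in\Sigma_k,\ \ell_j\in\mathcal L\Big\}.$$

For a convex body $K$ we define $Q_k=Q_k(K)$ in the same way, with $\mathcal L$ replaced by the set of all affine functions that are nonnegative on $K$. Then $\Sigma_k\subseteq Q_k$ and $\Sigma_r\cdot Q_k\subseteq Q_{k+r}$.

**Lemma 2.1.** *An affine function $a$ that is positive on $C$ is a nonnegative combination of finitely many elements of $\mathcal L$. Consequently $Q_k(C+\delta B)\subseteq M_k$ for every $\delta>0$.*

*Proof.* Let $B'$ be a closed ball containing $C$ in its interior. The compact set $\partial B'\cup\{x\in B':a(x)\le0\}$ is covered by finitely many of the open sets $\{\ell<0\}$, $\ell\in\mathcal L$. The corresponding inequalities $\ell\ge0$ define a polyhedron that contains $C$ and misses this compact set. By convexity the polyhedron lies in $B'$, so $a$ is positive on it. The affine Farkas lemma (Theorem 22.3 in [19]) gives the first assertion. The second follows because a nonzero affine function that is nonnegative on $C+\delta B$ is positive on $C$. □

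We shall use three standard facts.

**(F1)** A nonnegative univariate polynomial is a sum of squares. In particular, the tangent inequality for $z\mapsto z^q$, $z\ge0$, at $z=2$ gives

$$q2^{q-1}(2-\varphi^2)-(2^q-\varphi^{2q})\in\Sigma_{qr}\qquad(\varphi\in P_r,\ q=1,2,\dots).\tag{2.1}$$

**(F2)** If a bounded measurable map takes values in a finite-dimensional convex cone containing $0$, closed or not, then its integral with respect to a finite measure lies in that cone. This follows by separation and induction on the dimension of the cone.

**(F3)** The Chebyshev polynomials satisfy $T_j(z)\ge1+j^2(z-1)$ for $z\ge1$. If $\Phi$ is univariate of degree at most $j$ and $\eta\ge0$, then

$$|\Phi(1+\eta)|\le T_j(1+2\eta)\max_{[0,1]}|\Phi|\le\cosh(2j\sqrt\eta)\max_{[0,1]}|\Phi|.$$

## 3. An identity for the Christoffel polynomial

In this section and the next, $K\subseteq\mathbb R^n$ is a fixed convex body, and $j,m,r$ are nonnegative integers. We write $\langle\varphi,\chi\rangle=\int_K\varphi\chi\,dv$. Let $e_j(x)$ be a column vector whose entries form an orthonormal basis of $P_j$, and put

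$$Z_j(x,v)=e_j(x)^Te_j(v),\qquad\kappa_j(x)=Z_j(x,x).$$

Then $\langle Z_j(x,\cdot),\varphi\rangle=\varphi(x)$ for all $\varphi\in P_j$ and all $x\in\mathbb R^n$. We call $\kappa_j$ the *Christoffel polynomial*. The polynomial $\kappa_0$ is a positive constant, $\kappa_j-\kappa_0\in\Sigma_j$, and

$$\kappa_j(x)=\max_{0\ne\varphi\in P_j}\frac{\varphi(x)^2}{\int_K\varphi^2}.\tag{3.1}$$

Let $\nu(v)$ be the outer unit normal of $K$, which exists almost everywhere with respect to the surface measure $dS$.

**Theorem 3.1.** *For every $j\ge1$ and every $x\in\mathbb R^n$,*

$$(n+j)^2\kappa_{j-1}(x)-j^2\kappa_j(x)=\frac1{n+2j}\int_{\partial K}\big(jZ_j(x,v)+(n+j)Z_{j-1}(x,v)\big)^2\,(v-x)^T\nu(v)\,dS(v).$$

*In particular, $(n+j)^2\kappa_{j-1}-j^2\kappa_j\in Q_j$.*

*Proof.* Fix $x$ and put $E\varphi(v)=(v-x)^T\nabla\varphi(v)$. As in the classical identities of Rellich and Pohozaev, we apply the divergence theorem to a multiple of the field $v-x$:

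$$\beta(\varphi,\chi):=\int_{\partial K}\varphi\chi\,(v-x)^T\nu\,dS=n\langle\varphi,\chi\rangle+\langle E\varphi,\chi\rangle+\langle\varphi,E\chi\rangle.$$

Let $a=Z_j(x,\cdot)$ and $b=Z_{j-1}(x,\cdot)$. Omitting the argument $x$, we have $\langle a,a\rangle=\kappa_j$ and $\langle a,b\rangle=\langle b,b\rangle=\kappa_{j-1}$.

The operator $E$ does not raise degrees, and $E\varphi$ vanishes at $x$. The reproducing property therefore gives

$$\langle a,Ea\rangle=\langle a,Eb\rangle=\langle b,Eb\rangle=0.$$

By Euler's identity $Ea-ja\in P_{j-1}$, and its value at $x$ is $-j\kappa_j$. Hence $\langle b,Ea\rangle=j\kappa_{j-1}-j\kappa_j$. It follows that

$$\beta(a,a)=n\kappa_j,\qquad\beta(b,b)=n\kappa_{j-1},\qquad\beta(a,b)=(n+j)\kappa_{j-1}-j\kappa_j.$$

For $\varphi=ja+(n+j)b$ we obtain $\beta(\varphi,\varphi)=(n+2j)\big((n+j)^2\kappa_{j-1}-j^2\kappa_j\big)$, which is the identity.

Since $K$ is convex, the affine function $x\mapsto(v-x)^T\nu(v)$ is nonnegative on $K$. So the integrand, as a polynomial in $x$, belongs to $Q_j$, and (F2) applies. □

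**Corollary 3.2.** *If $\varphi\in P_r$, $|\varphi|\le1$ on $K$ and $\Gamma\ge\big(1+\frac r{m+1}\big)^{2n}$, then $(\Gamma-\varphi^2)\kappa_m\in Q_{m+r}$.*

*Proof.* Put $\gamma_j=\binom{n+j}n$. Theorem 3.1 says that $\gamma_{j-1}^{-2}\kappa_{j-1}-\gamma_j^{-2}\kappa_j\in Q_j$. We sum over $m<j\le m+r$ and use

$$\frac{\gamma_{m+r}}{\gamma_m}=\prod_{i=1}^n\frac{m+r+i}{m+i}\le\sqrt\Gamma$$

to get $\Gamma\kappa_m-\kappa_{m+r}\in Q_{m+r}$.

Next, $\varphi e_m=Ae_{m+r}$ for a constant matrix $A$, and $AA^T=\int_K\varphi^2e_me_m^T\preceq \mathrm{Id}$. Thus $A^TA\preceq\mathrm{Id}$ and

$$\kappa_{m+r}-\varphi^2\kappa_m=e_{m+r}^T(\mathrm{Id}-A^TA)e_{m+r}\in\Sigma_{m+r}.$$

Adding the two relations proves the claim. □

**Corollary 3.3.** *If $\varphi\in P_r$ and $|\varphi|\le1$ on $K$, then $(2-\varphi^2)\kappa_{2nr}\in Q_{4nr}$.*

*Proof.* Let $m=2nr$. Corollary 3.2 for $\varphi^{2n}\in P_m$ gives $(2^{2n}-\varphi^{4n})\kappa_m\in Q_{2m}$. Now add (2.1) with $q=2n$, multiplied by $\kappa_m$. □

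## 4. Removal of the denominator

The ratio of the extreme values of $\kappa_m$ on $K$ can grow like a power of $m$, so the factor $\kappa_m$ cannot simply be discarded. We first construct a polynomial $w$ for which $w^2\kappa_m$ is almost constant on $K$. This step uses only pointwise estimates. The induction in Theorem 4.5 will turn them into certificates.

Let $\mathcal A$ be the compact set of affine functions $\ell$ with $0\le\ell\le1$ on $K$, and put

$$\rho(x,y)=\max_{\ell\in\mathcal A}\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|\le1\qquad(x,y\in K).$$

A *partition of unity* on a set will mean a finite family of polynomials that are nonnegative on the set and have sum $1$. The first lemma is a form of the classical Jackson construction.

**Lemma 4.1.** *For every integer $J\ge1$ there is a partition of unity $\omega_0,\dots,\omega_J$ on $[0,1]$, of degree at most $(n+1)J$, such that*

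$$\sum_{b=0}^J\omega_b(t)\,\big|b/J-\sqrt t\big|^{2n}\le(5/J)^{2n}\qquad\forall t\in[0,1].$$

*Proof.* Let $F(\theta)=\sin(J\theta/2)/(J\sin(\theta/2))$ on $[-\pi,\pi]$. We have $|\theta F(\theta)|\le\pi/J$, $\int F^2=2\pi/J$, and $F(\theta)\ge2/\pi$ for $|\theta|\le\pi/J$. Hence a random variable $Y$ with density proportional to $F^{2n+2}$ satisfies

$$\mathbb E|Y|^{2n}\le(\pi/J)^{2n}(\pi/2)^{2n+2}\le(8/J)^{2n}.$$

For $t=\sin^2(\theta/2)$, let $\omega_b(t)$ be the probability that $\lfloor J|\sin((\theta+Y)/2)|\rfloor=b$. As a function of $\theta$, this is the convolution of an even $2\pi$-periodic function with an even trigonometric polynomial of degree at most $(n+1)J$. So it is a polynomial of at most that degree in $t=(1-\cos\theta)/2$. On the event in question $|b/J-\sqrt t|\le|Y|/2+1/J$, and Minkowski's inequality gives the estimate. □

**Lemma 4.2.** *For $c\in K$ and $\delta>0$ there are $\ell_1,\dots,\ell_n\in\mathcal A$ such that, for all $x,y\in K$,*

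$$\rho(x,y)\le\big(\delta+\rho(x,c)\big)\Big(\frac18+9\xi(2+\xi)\Big),\qquad\text{where }\ \xi=\frac1\delta\sum_{i=1}^n\big|\sqrt{\ell_i(x)}-\sqrt{\ell_i(y)}\big|.$$

*Proof.* The vectors $\nabla\ell/(\delta+\sqrt{\ell(c)})$, $\ell\in\mathcal A$, form a compact set spanning $\mathbb R^n$. As in Auerbach's lemma, choose $n$ of them whose determinant has maximal absolute value, and let $\ell_1,\dots,\ell_n$ be the corresponding functions. By Cramer's rule, every vector of the set is a combination of the chosen ones with coefficients in $[-1,1]$.

Put $R=\delta+\rho(x,c)\ge\delta$. For each $i$,

$$\sqrt{\ell_i(x)}+\sqrt{\ell_i(y)}\le2\sqrt{\ell_i(c)}+2R+\delta\xi\le\frac R\delta(2+\xi)\big(\delta+\sqrt{\ell_i(c)}\big).$$

Consequently, for every $\ell\in\mathcal A$,

$$\frac{|\ell(x)-\ell(y)|}{\delta+\sqrt{\ell(c)}}\le\sum_{i=1}^n\frac{|\ell_i(x)-\ell_i(y)|}{\delta+\sqrt{\ell_i(c)}}\le R\,\xi(2+\xi).$$

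Let $z=\sqrt{\ell(x)}+\sqrt{\ell(y)}$. If $z\le R/8$, then $|\sqrt{\ell(x)}-\sqrt{\ell(y)}|\le R/8$. Otherwise $\delta+\sqrt{\ell(c)}\le R+z\le9z$, and so

$$\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|=|\ell(x)-\ell(y)|/z\le9R\,\xi(2+\xi).\qquad\square$$

**Proposition 4.3.** *For $0<\delta\le1$ there are a partition of unity $(\pi_\alpha)$ on $K$, of degree at most $8000n^3/\delta$, and points $v_\alpha\in K$ such that*

$$\sum_\alpha\pi_\alpha(x)\rho(x,v_\alpha)^n\le\delta^n\qquad\forall x\in K.$$

*Proof.* It suffices to treat $\delta=1,\frac12,\frac14,\dots$ with the degree bound $4000n^3/\delta$. For $\delta=1$ take the single polynomial $1$ and any point of $K$.

Suppose $(\pi_\alpha,v_\alpha)$ has been constructed for $\delta$. Apply Lemma 4.1 with $J=2000n/\delta$. For each $\alpha$ let $\ell_{\alpha1},\dots,\ell_{\alpha n}$ be given by Lemma 4.2 with $c=v_\alpha$. For $b\in\{0,\dots,J\}^n$ put

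$$W_{\alpha b}(x)=\prod_{i=1}^n\omega_{b_i}(\ell_{\alpha i}(x)),\qquad \Delta_{\alpha b}(y)=\sum_{i=1}^n\big|\sqrt{\ell_{\alpha i}(y)}-b_i/J\big|,$$

and let $v_{\alpha b}$ minimize $\Delta_{\alpha b}$ over $K$. The products $\pi_\alpha W_{\alpha b}$ form a partition of unity on $K$ of degree at most $4000n^3/\delta+n(n+1)J\le4000n^3/(\delta/2)$.

Fix $x\in K$ and $\alpha$, and regard $(W_{\alpha b}(x))_b$ as a probability distribution. For the pair $x,v_{\alpha b}$, the number $\xi$ in Lemma 4.2 is at most $2\Delta_{\alpha b}(x)/\delta$. By Lemma 4.1 its $L^{2n}$-norm is at most $10n/(J\delta)=1/200$. Thus $\frac18+9\xi(2+\xi)$ has $L^n$-norm at most $\frac14$. Lemma 4.2 and Minkowski's inequality yield

$$\sum_{\alpha,b}\pi_\alpha(x)W_{\alpha b}(x)\rho(x,v_{\alpha b})^n\le4^{-n}\sum_\alpha\pi_\alpha(x)\big(\delta+\rho(x,v_\alpha)\big)^n\le(\delta/2)^n.\qquad\square$$

From now on $\Lambda=10^7n^6$. Only the logarithm of this number will enter the final bound.

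**Proposition 4.4.** *For every $m$ there is a polynomial $w$ with $m+\deg w\le\Lambda m/4$ and $|1-w^2\kappa_m|\le1/3$ on $K$.*

*Proof.* For $m=0$ take $w=\kappa_0^{-1/2}$. Let $m\ge1$ and put

$$N=2m+n,\qquad\eta=\frac1{25(n+1)N^2},\qquad D=K+\eta(K-K).$$

Let $\tilde\kappa$ be the Christoffel polynomial of $D$ with the same index $m$.

We first compare $\tilde\kappa$ with $\kappa_m$. We may assume that the centroid of $K$ is $0$. Then the Minkowski–Radon inclusion $-K\subseteq nK$ gives $D\subseteq(1+(5N)^{-2})K$. For $\varphi\in P_m$ the function $t\mapsto\int_{tK}\varphi^2$, $t\ge0$, is a nondecreasing polynomial of degree at most $N$. By (F3), $\int_D\varphi^2\le\cosh(2/5)\int_K\varphi^2$. So (3.1) implies

$$\tilde\kappa\le\kappa_m\le1.1\,\tilde\kappa.\tag{4.1}$$

Next we compare values of $\tilde\kappa$ by a homothety (cf. Lemma 2.4 in [16]). Let $x\ne y$ be points of $K$ and put $\theta=(1+\rho(x,y)/\sqrt\eta)^{-2}\in(0,1)$. For $\ell\in\mathcal A$ we have

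$$\sqrt{\ell(x)+\eta}\le\sqrt{\ell(y)+\eta}+\rho(x,y)\le\theta^{-1/2}\sqrt{\ell(y)+\eta}.$$

Hence the point $z=(y-\theta x)/(1-\theta)$ satisfies $\ell(z)\ge-\eta$. The set $D$ is the intersection of the half-spaces $\{\ell\ge-\eta\}$ over the affine functions with $\ell(K)=[0,1]$, so $z\in D$. The map $H(v)=\theta v+(1-\theta)z$ therefore sends $D$ into $D$, and it sends $x$ to $y$. For $\varphi\in P_m$ we get

$$\varphi(y)^2\le\tilde\kappa(x)\int_D(\varphi\circ H)^2\le\theta^{-n}\tilde\kappa(x)\int_D\varphi^2.$$

By (3.1),

$$\tilde\kappa(y)\le\big(1+\rho(x,y)/\sqrt\eta\big)^{2n}\,\tilde\kappa(x)\qquad\forall x,y\in K.\tag{4.2}$$

Apply Proposition 4.3 with $\delta=\sqrt\eta/(12n)$ and define $w=\sum_\alpha\tilde\kappa(v_\alpha)^{-1/2}\pi_\alpha$. For $x\in K$ put $b_\alpha=(1+\rho(x,v_\alpha)/\sqrt\eta)^n$. By (4.2), used in both directions,

$$\sum_\alpha\pi_\alpha(x)b_\alpha^{-1}\le w(x)\tilde\kappa(x)^{1/2}\le\sum_\alpha\pi_\alpha(x)b_\alpha.$$

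The right side is at most $(1+\frac1{12n})^n\le e^{1/12}$ by Minkowski's inequality. The left side is then at least $e^{-1/12}$ by Jensen's inequality. Together with (4.1) this gives

$$\tfrac23\le e^{-1/6}\le w^2\kappa_m\le1.1\,e^{1/6}\le\tfrac43\quad\text{on }K.$$

Finally $1/\delta=60n\sqrt{n+1}\,N\le255n^3m$, so $m+\deg w\le\Lambda m/4$. □

We set

$$c_n=128\,n\log_2(2n).$$

**Theorem 4.5.** *If $\varphi\in P_r$ and $|\varphi|\le1$ on $K$, then $2-\varphi^2\in Q_{c_nr}$.*

*Proof.* Let $q=\lfloor c_n/2\rfloor$ and $\Gamma=(1+q\Lambda)^{2n}$. Since $q\le64n^2$, we have $1+q\Lambda\le2^{30}n^8$. Hence

$$\log_2(3\Gamma)\le2+60n+16n\log_2n\le63\,n\log_2(2n)\le q.\tag{4.3}$$

We show by induction on $r$ that $2-\varphi^2\in Q_{2qr}$. The case $r=0$ is clear. Let $r\ge1$ and $m=\lfloor r/\Lambda\rfloor$. Take $w$ from Proposition 4.4 and put $\psi=w^2\kappa_m$ and $\chi=1-\psi$. Then $\deg\chi\le r/2$ and $|3\chi|\le1$ on $K$. The induction hypothesis gives $2-9\chi^2\in Q_{qr}$. From

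$$\tfrac12\pm\chi=\big(\chi\pm\tfrac12\big)^2+\tfrac19(2-9\chi^2)+\tfrac1{36}$$

we conclude that

$$\psi-\tfrac12\in Q_{qr},\qquad\tfrac32-\psi\in Q_{qr}.\tag{4.4}$$

Because $qr/(m+1)\le q\Lambda$, Corollary 3.2 for $\varphi^q$ yields $(\Gamma-\varphi^{2q})\kappa_m\in Q_{m+qr}$. Multiplying by $w^2$ and using $m+\deg w\le r/4$, we get $(\Gamma-\varphi^{2q})\psi\in Q_{2qr}$. Combining this with (4.4),

$$3\Gamma-\varphi^{2q}=2\Gamma\big(\tfrac32-\psi\big)+2(\Gamma-\varphi^{2q})\psi+2\varphi^{2q}\big(\psi-\tfrac12\big)\in Q_{2qr}.$$

By (4.3) also $2^q-\varphi^{2q}\in Q_{2qr}$, and (2.1) completes the induction. □

## 5. Farkas-type results for polynomial consequences

We return to the system (1.1) under the assumptions of Section 2. The following theorem is the main result.

**Theorem 5.1.** *Let $C$ be nonempty and compact, let $p\in P_d$ with $d\ge1$ an integer, and let $\Omega>0$ satisfy $p\le\Omega$ on $C$. The statements below are equivalent:*

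(i) $x\in X,\ g_i(x)\le0\ \forall i\in I\ \Rightarrow\ p(x)\ge0$.

(ii) *For every $\varepsilon\in(0,1]$ one has $p+\varepsilon\Omega\in M_k$ with $k=128\,n\log_2(2n)\,d/\sqrt\varepsilon$.*

(iii) *For every $\varepsilon\in(0,1]$ there is $s\in1+\Sigma_k$ such that $s\,(p+\varepsilon\Omega)\in M_k$, with $k=4nd/\sqrt\varepsilon$.*

*Proof.* $(ii)\Rightarrow(i)$ and $(iii)\Rightarrow(i)$. The elements of $M_k$ are nonnegative on $C$, and $s\ge1$. Hence $p\ge-\varepsilon\Omega$ on $C$ for every $\varepsilon\in(0,1]$.

$(i)\Rightarrow(ii)$ and $(i)\Rightarrow(iii)$. We may assume $\Omega=1$. Choose $\delta>0$ so small that $-\varepsilon/20\le p\le21/20$ on the convex body $K=C+\delta B$. Put

$$y=1-\frac{20p+\varepsilon}{11},\qquad a=1+\frac{19\varepsilon}{11},\qquad j=\lfloor1/\sqrt\varepsilon\rfloor,\qquad r=jd.$$

Then $|y|\le1$ on $K$ and $a-y=\frac{20}{11}(p+\varepsilon)$. The polynomial $\varphi=T_j(y)$ belongs to $P_r$, and $|\varphi|\le1$ on $K$. Since $j^2\ge1/(4\varepsilon)$, (F3) gives $T_j(a)\ge1+19/44>\sqrt2$.

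Let $\lambda=2T_j(a)T_j'(a)>0$. We claim that

$$\Phi(z):=T_j(z)^2-T_j(a)^2-\lambda(z-a)\ge0\qquad\forall z\in\mathbb R.$$

Let $z_0$ be the largest zero of $T_j$. The function $T_j^2$ is convex on $[z_0,\infty)$, so there it lies above its tangent at $a$. This tangent is increasing and is nonpositive at $z_0$. It is therefore nonpositive on $(-\infty,z_0]$, which proves the claim. By (F1),

$$\tfrac{20}{11}\lambda\,(p+\varepsilon)=\Phi(y)+\big(T_j(a)^2-2\big)+(2-\varphi^2)\in\Sigma_r+(2-\varphi^2).\tag{5.1}$$

Theorem 4.5 now gives $p+\varepsilon\in Q_{c_nr}(K)$. If we multiply (5.1) by $s=\kappa_{2nr}/\kappa_0\in1+\Sigma_{2nr}$, Corollary 3.3 gives $s\,(p+\varepsilon)\in Q_{4nr}(K)$. As $r\le d/\sqrt\varepsilon$, Lemma 2.1 yields (ii) and (iii). □

*Remark 5.2.* Write $p_{\min}$ and $p_{\max}$ for the extreme values of $p$ on $C$. If $p_{\min}>0$, apply the theorem to $p-p_{\min}$ with $\Omega=p_{\max}$ and $\varepsilon=p_{\min}/p_{\max}$. This shows that $p$ itself belongs to $M_k$ for $k=c_nd\sqrt{p_{\max}/p_{\min}}$.

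*Remark 5.3.* Suppose that $p(x)=\tilde p(Ax)$, where $A$ is an $n'\times n$ matrix and $\deg\tilde p\le d$. Then $n$ may be replaced by $n'$ in (ii) and (iii). Indeed, the proof applies to $\tilde p$ on $K=A(C)+\delta B\subseteq\mathbb R^{n'}$. If $\ell\ne0$ is affine and nonnegative on $K$, then $\ell(Ax)>0$ on $C$, so Lemma 2.1 applies. Thus only the number of linear forms occurring in $p$ matters.

For many polynomial constraints the conjugates can be eliminated. A polynomial is *SOS-convex* if its Hessian has the form $H(x)^TH(x)$ for a polynomial matrix $H$. Affine and convex quadratic functions are examples. Lasserre's lower bounds [14] for $p_{\min}$, indexed here by the degree of the multipliers, are

$$p_k=\sup\Big\{\lambda:\ p-\lambda+\sum_is_ig_i\text{ is a sum of squares for some finite family }s_i\in\Sigma_k\Big\}.$$

**Corollary 5.4.** *Let $X=\mathbb R^n$, let the $g_i$ be SOS-convex polynomials, and let $C$ be nonempty and compact. For $p\in P_d$, $d\ge1$, and $k\ge c_nd$,*

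$$0\le p_{\min}-p_k\le\Big(\frac{128\,n\log_2(2n)\,d}{k}\Big)^2(p_{\max}-p_{\min}).$$

*Proof.* For $u\in dom(g_i^*)$ the polynomial $G=g_i+g_i^*(u)-u^Tx$ is SOS-convex and has infimum $0$. A convex polynomial that is bounded below attains its infimum [4]. An SOS-convex polynomial that vanishes at some point together with its gradient is a sum of squares [12]. Hence $G$ is a sum of squares. Apply Theorem 5.1(ii) to $p-p_{\min}$, with $\varepsilon=(c_nd/k)^2$ and any $\Omega>p_{\max}-p_{\min}$, and replace each $g_i^*(u)-u^Tx$ by the corresponding $G-g_i$. This gives $p_k\ge p_{\min}-\varepsilon\Omega$. The inequality $p_k\le p_{\min}$ is obvious. □

*Remark 5.5.* A linear matrix inequality $A(x)\succeq0$ is the infinite linear system $-y^TA(x)y\le0$, indexed by the vectors $y$. If its solution set is nonempty and compact and (i) holds, then (ii) reads

$$p+\varepsilon\Omega=s_0+\operatorname{tr}(S(x)A(x)),\qquad S=\sum_js_j\,y_jy_j^T.$$

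This is a certificate of the type introduced by Scherer and Hol [21]. Its degree is bounded independently of the size and the entries of $A$.

Finally we consider the implication $h\le f$ of Theorem 5.8 in [6]. Here $h$ is required to be a polynomial, but it need not be convex. The certificate uses one additional variable $t$.

**Theorem 5.6.** *Let $C$ be nonempty and compact, and let $f$ be proper, convex and lower semicontinuous with $C\cap dom(f)\ne\emptyset$. Let $h\in P_d$, $d\ge1$, and let $\Omega>0$ satisfy $\max_Ch-\min_Ch\le\Omega$. The statements below are equivalent:*

(i) $x\in X,\ g_i(x)\le0\ \forall i\in I\ \Rightarrow\ h(x)\le f(x)$.

(ii) *For every $\varepsilon\in(0,1]$ there is an identity with finitely many terms*

$$-1=\sum_js_j\,\ell_j(x)+\sum_l\tau_l\,\big(t+f^*(u_l)-u_l^Tx\big)+\tau\,\big(h(x)-\varepsilon\Omega-t\big),\tag{5.2}$$

*where $\ell_j\in\mathcal L$, $u_l\in dom(f^*)$, and $s_j,\tau_l,\tau$ are sums of squares of polynomials in $(x,t)$ of degree at most $12(n+1)d/\sqrt\varepsilon$.*

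*Proof.* $(ii)\Rightarrow(i)$. Let $x\in C\cap dom(f)$ and $t=f(x)$. Both sums in (5.2) are nonnegative, so $h(x)-\varepsilon\Omega-f(x)<0$. Now let $\varepsilon\downarrow0$.

$(i)\Rightarrow(ii)$. After a common affine change of $f$, $h$ and $t$ we may assume that $\Omega=1$ and $0\le h\le1$ on $C$. Let $c=\inf_C(f-h)\in[0,\infty)$. Add to (1.1) the convex constraints $f(x)-c-t\le0$ and $t-2\le0$. The new solution set in $\mathbb R^{n+1}$ is nonempty and compact, and on it $0\le t-h\le2$. Theorem 5.1(iii), with $2$ and $\varepsilon/4$ in place of $\Omega$ and $\varepsilon$, gives

$$s\,(t-h+\varepsilon/2)=U+\bar s\,(2-t).$$

Here $k=8(n+1)d/\sqrt\varepsilon$, $s\in1+\Sigma_k$, $\bar s\in\Sigma_k$, and $U$ has the form of the two sums in (5.2), with multipliers in $\Sigma_k$. The constant $c\ge0$ has been absorbed in the term with $\ell_j=1$.

Theorem 5.1(iii) for $1-h$ on $C$, with $\varepsilon=\Omega=1$, gives $s'\in1+\Sigma_{4nd}$ such that $s'(2-h)\in M_{4nd}$. Direct computation shows that

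$$-\frac\varepsilon2=s'U+\bar s\,s'(2-h)+\varepsilon\bar ss'+\frac\varepsilon2(ss'-1)+(s+\bar s)s'\,(h-\varepsilon-t).$$

After division by $\varepsilon/2$ this is (5.2), with multipliers in $\Sigma_{k+4nd}$. □

## 6. Sharpness of the degree bounds

Chebyshev polynomials were used to obtain lower degree bounds by Stengle [23]. We combine them with an uncertainty inequality on the sphere (cf. [20]), whose short proof is included.

**Theorem 6.1.** *Let $n,d\ge2$, $0<\varepsilon\le1$, $m=\lfloor d/2\rfloor$ and $\theta=\big((m^2+\varepsilon)/(m^2+2\varepsilon)\big)^{1/2}$. Consider any system (1.1) with $\theta B\subseteq C\subseteq B$. The polynomial*

$$p(x)=\tfrac12\big(1-T_m(2\|x\|^2-1)\big)\in P_d$$

*satisfies $0\le p\le1$ on $C$. If $s\,(p+\varepsilon)\in M_k$ for some polynomial $s$ that is positive on $\mathbb R^n$, then*

$$k\ge\frac{nd}{54\sqrt\varepsilon}.$$

*Proof.* The bounds on $p$ are clear. We may assume that $k$ is an integer, and $k\ge1$ because $M_0$ contains only affine functions. All integrals below are over the unit sphere, and $\nabla_S$ is the spherical gradient.

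Let $\varphi\in P_k$ with $\int\varphi^2=1$, let $u$ be a unit vector, and put $\mu=\int\varphi(v)^2\,u^Tv$. The function $u^Tv$ is an eigenfunction of the spherical Laplacian with eigenvalue $-(n-1)$, and $\|\nabla_S(u^Tv)\|^2=1-(u^Tv)^2$. Expansion in spherical harmonics gives $\int\|\nabla_S\varphi\|^2\le k(k+n-2)$. Also $\int\varphi^2(u^Tv)^2\ge\mu^2$. Integration by parts and the Cauchy–Schwarz inequality yield

$$(n-1)|\mu|=2\Big|\int\varphi\,(\nabla_S\varphi)^T\nabla_S(u^Tv)\Big|\le2\sqrt{k(k+n-2)}\,\sqrt{1-\mu^2}.$$

Therefore

$$|\mu|\le\frac1R,\qquad\text{where }\ R=\Big(1+\frac{(n-1)^2}{4k(k+n-2)}\Big)^{1/2}.\tag{6.1}$$

Define $L(\chi)=\int\chi(\theta Rv)$ for polynomials $\chi$. Every $\ell\in\mathcal L$ is nonnegative on $\theta B$, so $\ell(x)=\alpha-y^Tx$ with $\alpha\ge\theta\|y\|$. By (6.1),

$$L(\varphi^2\ell)\ge(\alpha-\theta\|y\|)\,L(\varphi^2)\ge0\qquad\forall\varphi\in P_k.$$

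Thus $L\ge0$ on $M_k$.

The polynomial $p+\varepsilon$ is constant on the sphere of radius $\theta R$, and $L(s)>0$. So this constant is nonnegative, that is, $T_m(2\theta^2R^2-1)\le1+2\varepsilon$. It follows that $\theta^2R^2\le1+\varepsilon/m^2$, by (F3) if $\theta R\ge1$ and trivially otherwise. By the choice of $\theta$ we get $R^2\le1+2\varepsilon/m^2$, or

$$4k(k+n-2)\ge Y^2,\qquad Y=\frac{(n-1)m}{\sqrt{2\varepsilon}}.$$

Since $n-2\le\sqrt2\,Y$, this implies $k\ge\frac12(\sqrt3-\sqrt2)\,Y$. The assertion follows from $n-1\ge n/2$ and $m\ge d/3$. □

*Remark 6.2.* Since $\theta<1$, the theorem applies to a finite linear system, chosen in dependence on $n$, $d$ and $\varepsilon$. For such a system $M_k$ is the usual truncated quadratic module of Putinar's theorem. The theorem also applies, for all $d\ge2$ and $\varepsilon\in(0,1]$ at once, to the single constraint $\|x\|-1\le0$. In that case $p$ belongs to no $M_k$, so the term $\varepsilon\Omega$ in Theorem 5.1 cannot be omitted.

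## 7. Conclusion

For a closed convex system with a nonempty compact solution set, every polynomial consequence has a Farkas certificate built from the conjugates of the constraints, up to a relative error $\varepsilon$. Its degree is controlled by $n$, $d$ and $\varepsilon$ alone. For $n,d\ge2$ the worst-case degree with a denominator has the exact order $nd/\sqrt\varepsilon$. Without a denominator it lies between constant multiples of $nd/\sqrt\varepsilon$ and $n\log(2n)\,d/\sqrt\varepsilon$. We have not determined whether the factor $\log(2n)$ is necessary.

## References

[1] L. Baldi and B. Mourrain, *On the effective Putinar's Positivstellensatz and moment approximation*, Math. Program., 200 (2023), pp. 71–103.

[2] L. Baldi and L. Slot, *Degree bounds for Putinar's Positivstellensatz on the hypercube*, SIAM J. Appl. Algebra Geom., 8 (2024), pp. 1–25.

[3] A. Barvinok, *Thrifty approximations of convex bodies by polytopes*, Int. Math. Res. Not., (2014), pp. 4341–4356.

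[4] E. G. Belousov and D. Klatte, *A Frank–Wolfe type theorem for convex polynomial programs*, Comput. Optim. Appl., 22 (2002), pp. 37–48.

[5] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638, 2026.

[6] R. I. Boţ and G. Wanka, *Farkas-type results with conjugate functions*, SIAM J. Optim., 15 (2005), pp. 540–554.

[7] F. Dai and A. Prymak, *Optimal polynomial meshes exist on any multivariate convex domain*, arXiv:2205.14111, 2022.

[8] M. Dubiner, *The theory of multi-dimensional polynomial approximation*, J. Anal. Math., 67 (1995), pp. 39–116.

[9] K. Fang and H. Fawzi, *The sum-of-squares hierarchy on the sphere and applications in quantum information theory*, Math. Program., 190 (2021), pp. 331–360.

[10] S. Gribling, E. de Klerk, and J. C. Vera, *Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies*, arXiv:2605.31496, 2026.

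[11] O. Heijmans-Kuryatnikova, J. C. Vera, and L. F. Zuluaga, *Degree bounds for Positivstellensätze of general semialgebraic sets*, arXiv:2605.15821, 2026.

[12] J. W. Helton and J. Nie, *Semidefinite representation of convex sets*, Math. Program., 122 (2010), pp. 21–64.

[13] V. Jeyakumar, *Characterizing set containments involving infinite convex constraints and reverse-convex constraints*, SIAM J. Optim., 13 (2003), pp. 947–959.

[14] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim., 11 (2001), pp. 796–817.

[15] J. Nie and M. Schweighofer, *On the complexity of Putinar's Positivstellensatz*, J. Complexity, 23 (2007), pp. 135–150.

[16] A. Prymak, *Upper estimates of Christoffel function on convex domains*, arXiv:1704.03025, 2017.

[17] M. Putinar, *Positive polynomials on compact semi-algebraic sets*, Indiana Univ. Math. J., 42 (1993), pp. 969–984.

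[18] B. Reznick, *Uniform denominators in Hilbert's seventeenth problem*, Math. Z., 220 (1995), pp. 75–97.

[19] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[20] M. Rösler and M. Voit, *An uncertainty principle for ultraspherical expansions*, J. Math. Anal. Appl., 209 (1997), pp. 624–634.

[21] C. W. Scherer and C. W. J. Hol, *Matrix sum-of-squares relaxations for robust semi-definite programs*, Math. Program., 107 (2006), pp. 189–211.

[22] L. Slot, *Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel*, SIAM J. Optim., 32 (2022), pp. 2612–2635.

[23] G. Stengle, *Complexity estimates for the Schmüdgen Positivstellensatz*, J. Complexity, 12 (1996), pp. 167–174.

[24] Y. Zhao and T. Gan, *Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares*, arXiv:2610.26976, 2026.
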